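\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{AS.}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}

\title{Kronecker-factored Quasi-Newton Methods for Training ReLU Networks:\\ Faster Convergence without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence of Kronecker-factored BFGS (K-BFGS) methods for deep neural networks (DNNs). For a limited-memory variant, Goldfarb, Ren and Bahamou state that the average squared gradient norm is $O(N^{\beta-1})$, $\beta\in(1/2,1)$, if the loss is smooth and the activations are bounded. We show that their damping can make the method stall, so that this theorem fails as stated, and we repair the update. For a version of the repaired method with momentum and either full or limited memory, we then prove faster rates without smoothness or bounded activations. Our stationarity measure equals the gradient norm in the smooth case. Its average square is $\tilde O(N^{-1/2})$ under assumptions weaker than theirs, and $\tilde O(N^{-2/3})$ for ReLU networks with weight decay. A second schedule finds a Goldstein $(\delta,\epsilon)$-stationary point of such a network in $\tilde O(\epsilon^{-3})\,e^{O(\sqrt{\log(1/\delta)})}$ iterations. The best previous bound that we know of, for any stochastic gradient method, is $O(\epsilon^{-3}\delta^{-1})$. The two faster rates have constants that depend on the network and the dataset. They rest on a quantitative Sard theorem for Goldstein stationary points.
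\end{abstract}

\section{Introduction}

This paper concerns the convergence of the stochastic quasi-Newton (QN) methods K-BFGS and K-BFGS(L) of Goldfarb, Ren and Bahamou \cite{grb}. These methods minimize the training loss $f$ of a DNN by steps $-\alpha H\widehat{\nabla f}$, where $\widehat{\nabla f}$ estimates the gradient and $H$ is block diagonal. Each block belongs to one layer and is the Kronecker product of two small matrices, which are maintained by BFGS or L-BFGS updating.

The main result of \cite{grb}, Theorem 2, asserts that a variant of K-BFGS(L) with step sizes proportional to $k^{-\beta}$ satisfies
\begin{equation}\label{eq:old}
\frac1N\sum_{k=1}^N\E\|\nabla f(\theta_k)\|^2=O(N^{\beta-1}),\qquad \beta\in(1/2,1).
\end{equation}
It assumes that $f$ is bounded below, $\nabla f$ is globally Lipschitz, the gradient estimates are unbiased with bounded variance, and the activations are bounded. The ReLU networks on which the methods were tested have neither a Lipschitz gradient nor bounded activations. The theorem also leaves out full-memory updates and momentum, and it requires one factor to be inverted exactly. Our aim is to remove these restrictions and to improve the exponent in \eqref{eq:old}.

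Throughout, $\epsilon$ bounds a gradient norm rather than its square, so \eqref{eq:old} corresponds to $O(\epsilon^{-2/(1-\beta)})$ iterations, with an exponent larger than $4$. The notation $\tilde O$ hides logarithmic factors.

\medskip\noindent\textbf{Literature Review on Convergence Rates for Stochastic QN and Nonsmooth Methods.}
The analysis in \cite{grb} follows Wang et al.\ \cite{wang}, and reduces to bounding the eigenvalues of $H$. Ren, Bahamou and Goldfarb \cite{rbg} extended K-BFGS to convolutional layers and proved \eqref{eq:old} for a limited-memory variant with a different damping rule. Another Kronecker-factored QN method was proposed recently in \cite{softserve}. For smooth problems with bounded variance, $\epsilon^{-4}$ is the optimal dimension-free complexity, and it becomes $\epsilon^{-3}$ if the stochastic gradients are Lipschitz in mean square \cite{arjevani}. Variance-reduced QN methods attain the latter bound \cite{spidersqn,sunwei}. None of these results applies to ReLU networks.

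For nonsmooth $f$, the usual target is a $(\delta,\epsilon)$-stationary point in the sense of Goldstein \cite{goldstein}: some convex combination of gradients taken within distance $\delta$ has norm at most $\epsilon$. Zhang et al.\ \cite{zhang} find one with $\tilde O(\delta^{-1}\epsilon^{-4})$ stochastic gradients. Cutkosky, Mehta and Orabona \cite{cmo} reduced this to $O(\delta^{-1}\epsilon^{-3})$ by their online-to-nonconvex conversion, and showed that this is optimal for $\epsilon=O(\delta)$ when the dimension is unrestricted. There are high-probability \cite{lwz} and Adam-type \cite{ahn} versions of their result. With exact function values and gradients in dimension $n$, $\tilde O(n\delta^{-1}\epsilon^{-2})$ evaluations suffice \cite{ddlpy}. BFGS combined with gradient sampling converges asymptotically \cite{curtisque}.

Training losses have more structure than Lipschitz continuity: they are \emph{definable}, or tame (see Section \ref{sec:conv}). This gives asymptotic convergence of the stochastic subgradient method \cite{ddkl,boltepauwels}. For semialgebraic functions, rates for subgradient descent are given in \cite{chzhen}. Nearly linear local convergence with exact oracles is proved in \cite{davisjiang} under conditions that hold for generic semialgebraic functions. We know of no global bound for stochastic gradient methods on general ReLU networks that improves on $\delta^{-1}\epsilon^{-3}$.

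\medskip\noindent\textbf{Our Contributions.}
We provide the following (see also Table \ref{tab}):
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item A counterexample to Theorem 2 of \cite{grb}, and a BFGS update that keeps both Kronecker factors in a prescribed spectral interval, for any memory size and without skipping or inverting the factors;
\item The rate $\tilde O(N^{-1/2})$ under assumptions weaker than those of \cite{grb}, and, for the same algorithm, $\tilde O(N^{-2/3})$ on ReLU networks with weight decay (Theorem \ref{thm:avg});
\item A complexity bound in which the factor $\delta^{-1}$ of \cite{cmo} is replaced by $\delta^{-o(1)}$ (Theorem \ref{thm:delta});
\item A quantitative Sard theorem: on a bounded set, the values of a definable Lipschitz function at its $(\delta,\epsilon)$-stationary points lie in $O(1)$ intervals of length $O(\delta+\epsilon)$ (Lemma \ref{lem:sard}).
\end{enumerate}
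To our knowledge, the $N^{-2/3}$ and $\delta^{-o(1)}$ bounds for nonsmooth losses are new even when $H=I$.

\begin{table}[ht]
\centering
\caption{Number of stochastic gradients needed}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Objective & Target & Bound\\
\midrule
\cite{grb} (as stated), \cite{rbg} & smooth, bounded activations & $\|\nabla f\|\le\epsilon$ & $O(\epsilon^{-2/(1-\beta)})$\\
\cite{spidersqn} & mean-square smooth & $\|\nabla f\|\le\epsilon$ & $O(\epsilon^{-3})$\\
\cite{cmo} & Lipschitz & $(\epsilon,\epsilon)$ & $O(\epsilon^{-4})$\\
Theorem \ref{thm:avg} & Lipschitz, definable, bounded level set & $(\epsilon,\epsilon)$ & $\tilde O(\epsilon^{-3})$\\
\cite{cmo} & Lipschitz & $(\delta,\epsilon)$ & $O(\epsilon^{-3}\delta^{-1})$\\
Theorem \ref{thm:delta} & Lipschitz, definable & $(\delta,\epsilon)$ & $\tilde O(\epsilon^{-3})\,\delta^{-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

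\section{Kronecker-factored Quasi-Newton Method for Nonsmooth DNN}\label{sec:method}

\textbf{Deep Neural Networks.}
Layer $l$ of a feed-forward network maps $\va_{l-1}$ to $\va_l=\phi_l(W_l\bar\va_{l-1})$, where $\bar\va_{l-1}=(\va_{l-1},1)$. Let $\theta\in\R^n$ collect the weights, and let $f(i;\theta)$ be the loss on the $i$th of $I$ data points. The objective is
\begin{equation}\label{eq:loss}
f(\theta)=\frac1I\sum_{i=1}^I f(i;\theta)+\frac\eta2\|\theta\|^2,\qquad \eta\ge0 .
\end{equation}
The experiments in \cite{grb} use $\eta=10^{-5}$. We write $\widehat{\nabla f}(\theta,\xi)$ for the gradient estimate from a mini-batch $\xi$, and $B(\theta,r)$ for the open Euclidean ball.

\medskip\noindent\textbf{Kronecker-factored QN Steps.}
As in \cite{grb}, $H=\operatorname{diag}_l(H_a^l\otimes H_g^l)$, so applying $H$ to the block $V_l$ of a vector means forming $H_g^lV_lH_a^l$. The $(\vs,\vy)$ pair for $H_g^l$ consists of the average changes in the pre-activations and in their gradients between two passes over one mini-batch. The pair for $H_a^l$ is the ``Hessian-action'' pair: $\vs$ is $H_a^l$ times the average of $\bar\va_{l-1}$, and $\vy=(A_l+\lambda_AI)\vs$, where $A_l$ is a moving average of $\bar\va_{l-1}\bar\va_{l-1}^\top$. Whatever the pairs are, the update of Section \ref{sec:bfgs} guarantees that
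\begin{equation}\label{eq:H}
\underline\kappa I\preceq H\preceq\bar\kappa I
\end{equation}
for constants chosen by the user. We put $\kappa=\bar\kappa/\underline\kappa$.

\medskip\noindent\textbf{Cycles.}
Without smoothness, \eqref{eq:H} does not suffice for the framework of \cite{wang}. Take $f(x,y)=2|x|+|y|$, start at $y=1$, and at a point with $\varsigma=\operatorname{sign}x$ use
\[
H=\begin{pmatrix}1&-\varsigma/2\\-\varsigma/2&1\end{pmatrix}.
\]
Its eigenvalues are $1/2$ and $3/2$, but $H\nabla f=(3\varsigma/2,0)$, so $y$ never changes.

We therefore group the iterations into \emph{cycles} (Algorithm \ref{alg:cycle}). The factors may be updated at every iteration, but the matrix used in the steps is refreshed only when a cycle begins. Periodic refreshing is also used in \cite{kfac,rbg}, to save work. A cycle is a preconditioned form of the method of \cite{cmo}: it uses clipped momentum and evaluates each gradient at a random point near the latest step. Large gradients are clipped, as in \cite{lwz}. We write $\|\vv\|_P^2=\vv^\top P\vv$.

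\begin{algorithm}[ht]
\caption{$\mathrm{Cycle}(F,\theta,r,\gamma,\ell,K)$}\label{alg:cycle}
\begin{algorithmic}[1]
\REQUIRE objective $F$, point $\theta$, radius $r$, tolerance $\gamma$, confidence parameter $\ell\ge1$, moment bound $K$
\STATE $T=\lceil256\kappa\ell K^2/\gamma^2\rceil$; $\alpha=r/T$; $P=H/\bar\kappa$; $\theta^1=\theta$; $\vv^1=0$
\FOR{$t=1,\dots,T$}
\STATE $\theta^{t+1}=\theta^t-\alpha P\vv^t$
\STATE Draw, independently, a mini-batch $\xi$, $\omega$ uniform in $[0,1]$, and $\vu$ uniform in $B(0,1)$
\STATE $\hat\vd^t=\widehat{\nabla F}\big(\theta^t+\omega(\theta^{t+1}-\theta^t)+\alpha\vu,\ \xi\big)$;\quad $\vd^t=\hat\vd^t\min\{1,K\sqrt{T/\ell}/\|\hat\vd^t\|\}$
\STATE $\vv=\vv^t+\vd^t/(2K\sqrt T)$;\quad $\vv^{t+1}=\vv/\max\{1,\|\vv\|_P\}$
\STATE Make a second pass over $\xi$ and update all $H_a^l,H_g^l$ (Section \ref{sec:bfgs}); leave $P$ unchanged
\ENDFOR
\STATE \textbf{if} $\|\frac1T\sum_t\vd^t\|>\gamma$ \textbf{then} \emph{accept} and return $\theta^{T+1}$ \textbf{else} \emph{reject} and return $\theta$
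\end{algorithmic}
\end{algorithm}

An \emph{iteration} is one execution of the loop in Algorithm \ref{alg:cycle}. As in \cite{grb}, it needs two passes over a mini-batch and one product with $P$. Algorithm \ref{alg:main} adjusts the radius and tolerance in the manner of stochastic trust-region methods \cite{bcms}, but uses no function values. Its parameters $K$ and $L$ are defined in Section \ref{sec:conv}.

\begin{algorithm}[ht]
\caption{Cyclic K-BFGS / K-BFGS(L)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE initial weights $\theta=\theta_1$, constants $K,L$, failure probability $\zeta$; set the level $j=1$
\LOOP
\STATE $\gamma_j=2^{-j}K$; $r_j=\gamma_j/L$; $\ell=\log(24i^2j^2/\zeta)$, where this is the $i$th cycle run at level $j$
\STATE $\theta=\mathrm{Cycle}(f,\theta,r_j,\gamma_j,\ell,K)$
\STATE \textbf{if} the cycle accepted \textbf{then} $j=\max\{1,j-1\}$ \textbf{else} $j=j+1$
\ENDLOOP
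\end{algorithmic}
\end{algorithm}

For very small $\delta$, we use the same cycles in a recursive schedule, Algorithm \ref{alg:search} in Appendix \ref{app:code}. After each rejection, it adds a weak quadratic penalty centered at the current point and continues with a much smaller radius. Accumulating penalties in this way is borrowed from the recursive regularization of Allen-Zhu \cite{allenzhu}.

\section{BFGS and L-BFGS for the Kronecker Factors}\label{sec:bfgs}

\textbf{Failure of Double Damping.}
The double damping of \cite{grb} limits the relative decrease of $H_g^l$ in one update. It does not prevent such decreases from accumulating.

\begin{proposition}\label{prop:fail}
There is a network with one sigmoid unit and one data point that satisfies the assumptions of \cite[Theorem 2]{grb} and has the following property. For every $\bar\alpha>0$ there is an initial point from which the method of that theorem \cite[Algorithm 5]{grb} has $\inf_k\|\nabla f(\theta_k)\|>0$, for all step sizes $\alpha_k\in(0,\bar\alpha]$, all damping values $\lambda\in(0,1]$, and all memory and batch sizes.
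\end{proposition}

The proof is in Appendix \ref{app:fail}. Some change to the method is thus unavoidable. The example does not concern the variant analyzed in \cite{rbg}.

\medskip\noindent\textbf{BFGS Updating in a Spectral Interval.}
Fix $0<\underline c<\bar c$. We represent each factor $X\in\{H_a^l,H_g^l\}$ as
\begin{equation}\label{eq:param}
X=\underline c\,I+(\bar c-\underline c)(I+B)^{-1},\qquad B\succ0,
\end{equation}
starting from $B=I$. Given $(\vs,\vy)$, put $\vu=\vs-\underline c\,\vy$ and $\vw=\bar c\,\vy-\vs$. If $\vu=0$, there is nothing to update. Otherwise we apply Powell's damped BFGS update \cite{powell}, with parameter $\mu\in(0,1)$, to $B$ and $(\vu,\vw)$:
\[
B^+=B-\frac{B\vu\vu^\top B}{\vu^\top B\vu}+\frac{\tilde\vw\tilde\vw^\top}{\vu^\top\tilde\vw},\qquad
\tilde\vw=\vartheta\vw+(1-\vartheta)B\vu .
\]
Here $\vartheta=1$ if $\vu^\top\vw\ge\mu\,\vu^\top B\vu$, and $\vartheta=(1-\mu)\vu^\top B\vu/(\vu^\top B\vu-\vu^\top\vw)$ otherwise. A related shift of the pair is used in \cite{res}. The inequality $\vu^\top\vw\ge0$ is the known condition for $(\vs,\vy)$ to be consistent with a symmetric matrix whose spectrum lies in $[\underline c,\bar c]$ \cite{xbn}.

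\begin{lemma}\label{lem:bfgs}
The updated factor satisfies $\underline c\,I\prec X^+\prec\bar c\,I$. If $\vu\ne0$ and $\vartheta=1$, then $X^+\vy=\vs$. In particular, \eqref{eq:H} holds at all times with $\underline\kappa=\underline c^2$ and $\bar\kappa=\bar c^2$.
\end{lemma}

\begin{proof}
Since $\vu^\top\tilde\vw\ge\mu\,\vu^\top B\vu>0$, we have $B^+\succ0$, and the bounds follow from \eqref{eq:param}. If $\vartheta=1$, then $(I+B^+)\vu=\vu+\vw=(\bar c-\underline c)\vy$, so $X^+\vy=\underline c\,\vy+\vu=\vs$. The eigenvalues of a Kronecker product are the products of those of its factors.
\end{proof}

\noindent\textbf{Implementation and L-BFGS.}
For a $d\times d$ factor, the Sherman--Morrison--Woodbury formula updates $(I+B)^{-1}$ in $O(d^2)$ operations. In the limited-memory version, $B$ is obtained from $I$ by BFGS updates with the last $p$ pairs $(\vu,\tilde\vw)$. Then $B-I$ has rank at most $2p$, so $X$ is a multiple of $I$ plus a matrix of rank at most $2p$. Lemma \ref{lem:bfgs} and everything below hold for both versions.

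\section{Convergence Analysis}\label{sec:conv}

For a locally Lipschitz function $F$ and $r>0$, let
\[
m_r(F;\theta)=\inf\big\{\|\vd\|:\ \vd\in\operatorname{conv}\{\nabla F(z):z\in B(\theta,r),\ F\text{ is differentiable at }z\}\big\}.
\]
The Goldstein subdifferential contains this convex hull, so $m_\delta(f;\theta)\le\epsilon$ implies that $\theta$ is $(\delta,\epsilon)$-stationary.

A function is \emph{definable} if its graph belongs to a fixed o-minimal expansion of the real field \cite{vdd}. By Wilkie's theorem \cite{wilkie}, one such expansion contains all functions built from arithmetic operations, $\exp$, $\log$, $\max$ and finitely many case distinctions. This includes the ReLU, sigmoid, tanh and softplus activations, and the squared and cross-entropy losses.

We use the following assumptions. The proofs of all results in this section are in Appendix \ref{app:proofs}.

\begin{assumption}\label{as:1}
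$f:\R^n\to\R$ is locally Lipschitz and $\Delta:=f(\theta_1)-\inf f<\infty$. We write $\Omega=\{\theta:f(\theta)\le f(\theta_1)\}$.
\end{assumption}

\begin{assumption}\label{as:2}
There are $K,\bar r>0$ such that, for Lebesgue-almost every $\theta$ with $\operatorname{dist}(\theta,\Omega)<\bar r$,
\[
\E_\xi\widehat{\nabla f}(\theta,\xi)=\nabla f(\theta),\qquad \E_\xi\|\widehat{\nabla f}(\theta,\xi)\|^2\le K^2 .
\]
\end{assumption}

\begin{assumption}\label{as:3}
$f$ is definable.
\end{assumption}

Put $L=K/(2\bar r)$. To state a bound of the form \eqref{eq:old}, we combine the two tolerances into one number, in the spirit of \cite{zhangcut}:
\[
\cS(\theta)=\inf_{\delta>0}\{m_\delta(f;\theta)+L\delta\}.
\]
If $\cS(\theta)<\epsilon$, then $\theta$ is $(\epsilon/L,\epsilon)$-stationary. The next lemma shows that this setting contains both the theory and the test problems of \cite{grb}.

\begin{lemma}\label{lem:cover}
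(a) Suppose, as in \cite{grb}, that $f$ is bounded below, $\nabla f$ is $L_f$-Lipschitz, and $\widehat{\nabla f}$ is unbiased with variance at most $\sigma^2$, where $L_f,\sigma>0$. Then AS.1--2 hold with $K=2(\sqrt{2L_f\Delta}+\sigma)$ and $\bar r=K/(2L_f)$, and $\cS(\theta)=\|\nabla f(\theta)\|$ for all $\theta$.

(b) Let $f$ be given by \eqref{eq:loss} with $\eta>0$. Suppose that the activations are locally Lipschitz and definable, and that the loss is nonnegative, definable and $C^1$ on an open set containing all network outputs. Let $\widehat{\nabla f}$ be computed by backpropagation on a uniformly sampled mini-batch, with any fixed values for $\phi_l'$ at the kinks. Then AS.1--3 hold and $\Omega$ is bounded.
\end{lemma}

A cycle either makes progress or certifies approximate stationarity.

\begin{lemma}\label{lem:cycle}
Let $F$ be locally Lipschitz. Suppose that, almost everywhere in $B(\theta,r)$, $\widehat{\nabla F}$ is unbiased with second moment at most $K^2$. Then all iterates of $\mathrm{Cycle}(F,\theta,r,\gamma,\ell,K)$ lie in $B(\theta,r)$, and the following holds with probability at least $1-6e^{-\ell}$:
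\begin{equation}\label{eq:good}
F(\theta^{T+1})\le F(\theta)-\frac{r\gamma}{2\sqrt\kappa}\ \text{ if the cycle accepts},\qquad m_r(F;\theta)<2\gamma\ \text{ if it rejects}.
\end{equation}
\end{lemma}

The faster rates come from the fact that rejections can occur only in a small set of function values. The following lemma extends Yomdin's bound on the near-critical values of polynomials \cite{yomdin} to Goldstein stationarity, and is a quantitative counterpart of the nonsmooth Sard theorem of \cite{bdls}. Its proof uses the classical device of following a definable curve through the near-critical set \cite{yomdin,kurdyka}. The additional step is to compare that curve with $n+1$ nearby curves which carry the gradients.

\begin{lemma}\label{lem:sard}
Suppose that AS.\ref{as:3} holds. There is an integer $M\ge1$, depending only on $f$, with the following property. Let $F=f+Q$, where $Q$ is any polynomial of degree at most two, and let $a\in\R^n$ and $\rho,r,\gamma,K>0$. Then the set
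\[
V=\{F(\theta):\ \|\theta-a\|\le\rho,\ \ F\text{ is $K$-Lipschitz on }B(\theta,r),\ \ m_r(F;\theta)<\gamma\}
\]
can be covered by $M$ closed intervals of length $\gamma\rho+Kr$.
\end{lemma}

Both terms in this length are needed, as $F(\theta)=\gamma\theta/2$ and $F(\theta)=K|\theta|$ show. We can now state the main results. The sequence $\theta_1,\theta_2,\dots$ lists the iterates $\theta^1,\dots,\theta^T$ of all cycles in order, including the rejected ones.

\begin{theorem}\label{thm:avg}
Suppose that AS.1--2 hold, and run Algorithm \ref{alg:main} with $\zeta\in(0,1/e]$. Let $\nu=3$ if AS.\ref{as:3} holds and $\Omega$ is bounded, and let $\nu=4$ otherwise. With probability at least $1-\zeta$, simultaneously for all $N\ge1$ and $\epsilon\in(0,1)$,
\[
\frac1N\sum_{k=1}^N\cS(\theta_k)^2\le C\Big(\frac{\log(N/\zeta)}N\Big)^{2/\nu},\qquad
\#\{k\ge1:\cS(\theta_k)>\epsilon\}\le C\epsilon^{-\nu}\log\frac1{\epsilon\zeta}.
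\]
Moreover, for $N\ge2$ and $\zeta=N^{-3}$,
\[
\frac1N\sum_{k=1}^N\E\big[\cS(\theta_k)^2\big]\le C\Big(\frac{\log N}N\Big)^{2/\nu}.
\]
The constant $C$ depends only on $K,L,\Delta,\kappa$ and, if $\nu=3$, on $M$ and the diameter of $\Omega$.
\end{theorem}

\begin{theorem}\label{thm:delta}
Suppose that AS.1--3 hold, with $K$ increased if necessary so that $K\bar r>\Delta$. Let $\epsilon\in(0,K]$, $\delta\in(0,\bar r)$ and $\zeta\in(0,1/e]$. With probability at least $1-\zeta$, Algorithm \ref{alg:search} outputs a point $\theta$ with $m_\delta(f;\theta)\le\epsilon$ after at most
\[
C\exp\Big(C\sqrt{\log(\bar r/\delta)}\Big)\Big(\frac K\epsilon\Big)^3\log\frac K{\epsilon\zeta}
\]
iterations, where $C$ depends only on $M$ and $\kappa$.
\end{theorem}

Neither algorithm needs to know $M$. By Lemma \ref{lem:cover}(a), under the assumptions of \cite{grb} Theorem \ref{thm:avg} bounds the left side of \eqref{eq:old} by $O(\sqrt{\log N/N})$, which is $o(N^{\beta-1})$ for every $\beta>1/2$. If $f$ is also definable, Theorem \ref{thm:delta} with $\delta=\epsilon/L_f$ gives $\|\nabla f\|\le2\epsilon$ in $\epsilon^{-3-o(1)}$ iterations, without mean-square smoothness or a bounded level set. By Lemma \ref{lem:cover}(b), Theorem \ref{thm:avg} with $\nu=3$ and Theorem \ref{thm:delta} apply to all three ReLU autoencoders of \cite{grb}.

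\section{Conclusion}

We corrected the convergence theorem for K-BFGS, extended it to full-memory updates and ReLU networks, and improved its rate. For definable losses, our bounds also improve on the $\delta^{-1}\epsilon^{-3}$ complexity of general nonsmooth stochastic optimization.

The results have limitations. The constant $M$ is not explicit, depends on the architecture and the dataset, and may be very large. This is why there is no conflict with the dimension-free lower bounds of \cite{arjevani,cmo}. As in \cite{grb,rbg}, the analysis uses the QN matrices only through \eqref{eq:H}, so it does not show an advantage over $H=I$. We have not tested the algorithms numerically. We do not know whether the exponent $3$ can be lowered for methods of this kind, or whether the dependence on $1/\delta$ can be made polylogarithmic.

\appendix

\section{Pseudocode for Recursive K-BFGS / K-BFGS(L)}\label{app:code}

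Given $\delta$ and $\epsilon$, set
\begin{gather}
J=\Big\lceil\sqrt{\log_3(\bar r/\delta)}\,\Big\rceil,\qquad q=3^J,\qquad \gamma=\frac{\epsilon}{4Jq},\notag\\
r_j=\bar r\,q^{-j},\qquad \Delta_j=Kr_{j-1},\qquad \rho_j=\frac{8J\Delta_j}{\epsilon}.\label{eq:params}
\end{gather}
Note that $r_J\le\delta$. The method consists of the call $\mathrm{Search}(1,\theta_1,f)$. Every objective that it forms is $F=f+Q$ with $Q$ quadratic, and its gradient estimate is $\widehat{\nabla F}=\widehat{\nabla f}+\nabla Q$.

\begin{algorithm}[ht]
\caption{$\mathrm{Search}(j,a_j,F_{j-1})$}\label{alg:search}
\begin{algorithmic}[1]
\STATE $F_j=F_{j-1}+\Delta_j\rho_j^{-2}\|\cdot-a_j\|^2$;\quad $\theta=a_j$;\quad $D=0$ \COMMENT{$\theta$ and $D$ are local to this call}
\WHILE{$D<\Delta_j$ and $\|\theta-a_j\|\le\rho_j$}
\STATE $\ell=\log(12s^2/\zeta)$, where this is the $s$th cycle of the whole run
\STATE $\theta=\mathrm{Cycle}(F_j,\theta,r_j,\gamma,\ell,2K)$
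\IF{the cycle accepted}
\STATE $D=D+r_j\gamma/(2\sqrt\kappa)$
\ELSIF{$j<J$}
\STATE $\theta=\mathrm{Search}(j+1,\theta,F_j)$;\quad $D=D+\Delta_{j+1}$
\ELSE
\STATE \textbf{output} $\theta$ and stop all calls
\ENDIF
\ENDWHILE
\RETURN $\theta$
\end{algorithmic}
\end{algorithm}

\section{Convergence: Proofs of Lemmas 2--4 and Theorems 1--2}\label{app:proofs}

We repeatedly use the fact that a locally Lipschitz function whose gradient has norm at most $K$ almost everywhere in a ball is $K$-Lipschitz on that ball.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cover}}]
(a) Smoothness gives $\|\nabla f\|^2\le2L_f(f-\inf f)$. Within distance $\bar r$ of $\Omega$ we therefore have $\|\nabla f\|\le\sqrt{2L_f\Delta}+K/2$, and so $(\E\|\widehat{\nabla f}\|^2)^{1/2}\le\|\nabla f\|+\sigma\le K$. Also $L=L_f$, and
\[
\|\nabla f(\theta)\|-L\delta\le m_\delta(f;\theta)\le\|\nabla f(\theta)\|.
\]
Hence $\cS=\|\nabla f\|$.

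(b) Sums and compositions preserve definability and the local Lipschitz property. Since $f\ge\frac\eta2\|\theta\|^2$, AS.\ref{as:1} holds and $\Omega$ is bounded. A definable activation $\phi$ is $C^1$ outside a finite set $E$. If $h(\theta)$ is a pre-activation, then $h$ is locally Lipschitz, so $\nabla h=0$ almost everywhere on $\{h\in E\}$. At such points $\nabla(\phi\circ h)=0$ as well. Thus $\nabla(\phi\circ h)=\phi'(h)\nabla h$ almost everywhere, whatever values $\phi'$ is given on $E$. By induction over the layers, backpropagation returns $\nabla f(i;\theta)$ for all $i$ and almost every $\theta$. Its output is bounded on bounded sets, so AS.\ref{as:2} holds for any $\bar r$ and a suitable $K$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cycle}}]
Since $\kappa^{-1}I\preceq P\preceq I$, we have $\|P\vv^t\|\le\|\vv^t\|_P\le1$. As $\vv^1=0$, all iterates are within $(T-1)\alpha$ of $\theta$, and all gradients are sampled in $B(\theta,r)$. Put
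\[
e_0=K\sqrt{\ell/T}\le\frac{\gamma}{16\sqrt\kappa},\qquad \tau=K\sqrt{T/\ell},\qquad \bar\vd=\frac1T\sum_t\vd^t .
\]
Let $\E_t$ denote expectation conditional on everything before the draws of iteration $t$, and let $\nabla_t=\E_t\hat\vd^t$. The sampling point has a conditional density. Hence $\E_t\|\hat\vd^t\|^2\le K^2$, and $\nabla_t$ lies in the closed convex hull of the gradients of $F$ on $B(\theta,r)$.

\emph{Change in $F$.} The function $F_\alpha(z)=\E_\vu F(z+\alpha\vu)$ is $C^1$, with gradient $\E_\vu\nabla F(z+\alpha\vu)$. Integrating along the step gives $F_\alpha(\theta^{t+1})-F_\alpha(\theta^t)=-\alpha\nabla_t^\top P\vv^t$. At $\theta^1$ and $\theta^{T+1}$ we have $|F_\alpha-F|\le K\alpha\le re_0$. Therefore
\begin{equation}\label{eq:change}
F(\theta^{T+1})-F(\theta)\le-\frac rT\sum_t\nabla_t^\top P\vv^t+2re_0 .
\end{equation}

\emph{Concentration.} We use the following consequence of \cite[Theorem 3.4]{pinelis}. If $z_t$ are martingale differences in a Euclidean space with $\|z_t\|\le b$ and $\sum_t\E_t\|z_t\|^2\le W$ almost surely, then
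\[
\Big\|\sum_tz_t\Big\|\le\sqrt{2W\ell}+\tfrac23b\ell
\]
with probability at least $1-2e^{-\ell}$.

Apply this to $\vd^t-\E_t\vd^t$ and to $(\vd^t-\E_t\vd^t)^\top P\vv^t$, with $b=2\tau$ and $W=TK^2$. In both cases the bound is at most $3Te_0$. Apply it also to $\|\vd^t\|^2-\E_t\|\vd^t\|^2$, with $b=\tau^2$ and $W=T\tau^2K^2$, where the bound is at most $3TK^2$. The clipping bias satisfies $\|\E_t\vd^t-\nabla_t\|\le K^2/\tau=e_0$. Hence, with probability at least $1-6e^{-\ell}$,
\begin{equation}\label{eq:conc}
\Big\|\sum_t(\vd^t-\nabla_t)\Big\|\le4Te_0,\qquad
\Big|\sum_t(\vd^t-\nabla_t)^\top P\vv^t\Big|\le4Te_0,\qquad
\sum_t\|\vd^t\|^2\le4TK^2 .
\end{equation}
Assume \eqref{eq:conc}. If the cycle rejects, then
\[
m_r(F;\theta)\le\Big\|\frac1T\sum_t\nabla_t\Big\|\le\gamma+4e_0<2\gamma .
\]

\emph{Acceptance.} Suppose that $\|\bar\vd\|>\gamma$. Let $\vv^*=\bar\vd/\|\bar\vd\|_P$ and $c=1/(2K\sqrt T)$. Rescaling is the projection onto the unit ball of $\|\cdot\|_P$ in that norm, so
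\[
\|\vv^{t+1}-\vv^*\|_P^2\le\|\vv^t-\vv^*\|_P^2+2c\,(\vd^t)^\top P(\vv^t-\vv^*)+c^2\|\vd^t\|^2 .
\]
Summing over $t$ gives
\[
T\|\bar\vd\|_P-\sum_t(\vd^t)^\top P\vv^t\le\frac1{2c}+2cTK^2=2K\sqrt T\le2Te_0 .
\]
Combining this with \eqref{eq:change}, \eqref{eq:conc} and $\|\bar\vd\|_P>\gamma/\sqrt\kappa$, we obtain
\[
F(\theta^{T+1})-F(\theta)\le-r\big(\|\bar\vd\|_P-8e_0\big)\le-\frac{r\gamma}{2\sqrt\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sard}}]
We use three standard facts \cite[Chapters 1, 3, 6 and 7]{vdd}.
\begin{enumerate}[label=(O\arabic*),topsep=2pt,itemsep=0pt]
\item A set described by a first-order formula in definable sets and functions is definable. In particular, differentiability at a point, the value of the gradient, and a Lipschitz bound on a ball are definable conditions, jointly in any parameters.
\item (Definable choice.) If $Z\subset\R^{d}\times\R^{d'}$ is definable, there is a definable map that assigns to each $x$ in the projection of $Z$ to $\R^d$ a point $z$ with $(x,z)\in Z$.
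\item ($C^1$ monotonicity and uniform finiteness.) Consider finitely many functions $V_\pi\to\R$, with $V_\pi\subset\R$, that are definable jointly in their argument and a parameter $\pi$. There is an $M_0$, independent of $\pi$, such that $V_\pi$ is a union of at most $M_0$ points and open intervals, and on each of these intervals all the functions are $C^1$ and monotone.
\end{enumerate}

Let $\pi$ consist of $a,\rho,r,\gamma,K$ and the coefficients of $Q$, and write $V_\pi$ for the set $V$. By Carath\'eodory's theorem, $t\in V_\pi$ if and only if there are $\theta,u_0,\dots,u_n\in\R^n$ and weights $w_0,\dots,w_n\ge0$ with sum one such that
\begin{gather*}
F(\theta)=t,\qquad\|\theta-a\|\le\rho,\qquad F\text{ is $K$-Lipschitz on }B(\theta,r),\\
\|u_i\|<r,\qquad F\text{ is differentiable at }\theta+u_i,\qquad\Big\|\sum_{i=0}^nw_i\nabla F(\theta+u_i)\Big\|<\gamma .
\end{gather*}
By (O1) and (O2), we can choose $\theta(t),u_i(t),w_i(t)$ definably in $(\pi,t)$. Put
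\[
\psi_i(t)=F(\theta(t)+u_i(t))-t .
\]
The Lipschitz condition gives $|\psi_i|\le Kr$ and $\|\nabla F(\theta+u_i)\|\le K$.

Apply (O3) to the $\psi_i$ and to all coordinates of $\theta$ and of the $u_i$, and let $U$ be one of the resulting open intervals. For every $t\in U$, the function $F$ is differentiable at $\theta(t)+u_i(t)$. The ordinary chain rule therefore gives
\[
1+\psi_i'=\nabla F(\theta+u_i)^\top(\theta'+u_i') .
\]
Multiplying by $w_i(t)$ and summing over $i$, we get
\[
1\le\gamma\|\theta'\|+\sum_{i=0}^n\big(K\|u_i'\|+|\psi_i'|\big)\qquad\text{on }U.
\]
For a monotone $C^1$ function, the integral of the absolute value of its derivative equals its oscillation. The oscillation is at most $2\rho$ for a coordinate of $\theta$, at most $2r$ for a coordinate of $u_i$, and at most $2Kr$ for $\psi_i$. Integrating over $U$ yields
\[
|U|\le2n\gamma\rho+(n+1)(2nKr+2Kr)\le2(n+1)^2(\gamma\rho+Kr).
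\]
The lemma follows with $M=2(n+1)^2M_0$.
\end{proof}

In the next two proofs, a cycle is called \emph{good} if \eqref{eq:good} holds for it, and \emph{bad} otherwise. The value of $C$ may change from line to line.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:avg}}]
\emph{All cycles are good with probability at least $1-\zeta$.} If all earlier cycles were good, the current one starts in $\Omega$. Its radius is at most $r_1=\bar r$, so Lemma \ref{lem:cycle} applies conditionally on the past. The probability that the $i$th cycle at level $j$ is the first bad cycle is thus at most $\zeta/(4i^2j^2)$. These bounds sum to less than $\zeta$. Until the last step of the proof, assume that all cycles are good.

\emph{Every iterate of a cycle at level $j$ has $\cS\le7\gamma_j$.} The inequality $m_{\delta+\|\theta-\theta'\|}(f;\theta')\le m_\delta(f;\theta)$ shows that $\cS$ is $L$-Lipschitz on $\R^n$. Also, $\cS\le K=2\gamma_1$ on $\Omega$. We claim that each cycle at level $j$ starts at a point with $\cS\le6\gamma_j$. This holds at level $1$, and we proceed by induction on the cycles. After a rejection at level $j$,
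\[
\cS(\theta)\le m_{r_j}(f;\theta)+Lr_j\le3\gamma_j=6\gamma_{j+1}.
\]
After an acceptance at level $j\ge2$, the new point has $\cS\le6\gamma_j+Lr_j=7\gamma_j\le6\gamma_{j-1}$. This proves the claim. Within a cycle, $\cS$ exceeds its initial value by at most $Lr_j=\gamma_j$.

\emph{Number of cycles at level $j$.} Let $A_j$ and $R_j$ count the acceptances and rejections at level $j$ over the whole run. The values of $f$ at the starting points of the cycles are nonincreasing, and
\[
A_1\le2\sqrt\kappa L\Delta/\gamma_1^2,\qquad A_j\le R_{j-1}\quad(j\ge2).
\]
The second inequality holds because the level starts at $1$ and changes by at most one at a time. Between two rejections at level $j$ there is an acceptance at level $j+1$. So the values of $f$ at the rejections at level $j$ are separated by at least $\gamma_j^2/(8\sqrt\kappa L)$, and
\[
R_j\le1+8\sqrt\kappa L\Delta/\gamma_j^2 .
\]
Now suppose that AS.\ref{as:3} holds and that $\Omega$ has diameter at most $\rho$. By Lemma \ref{lem:sard} with $Q=0$ and $a=\theta_1$, these values lie in $M$ intervals of length $2\gamma_j\rho+Kr_j$. Hence
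\[
R_j\le M\Big(1+\frac{8\sqrt\kappa\,(2L\rho+K)}{\gamma_j}\Big).
\]
In both cases $A_j+R_j\le C2^{(\nu-2)j}$. Consequently, every cycle at level $j$ has $\ell\le C(j+\log(1/\zeta))$ and length $T\le257\kappa4^j\ell$. The total number $N_j$ of iterations at level $j$ therefore satisfies
\begin{equation}\label{eq:Nj}
N_j\le C2^{\nu j}\big(j+\log(1/\zeta)\big).
\end{equation}

\emph{The high-probability bounds.} An iterate with $\cS>\epsilon$ belongs to a level with $2^j<7K/\epsilon$. Summing \eqref{eq:Nj} over these levels bounds the number of such iterates as claimed.

Next, let $\Lambda=\log(N/\zeta)\ge1$, and let $j_*\ge1$ be the least integer with $2^{\nu j_*}\ge N/\Lambda$. For $1\le j<j_*$ we have $2^{\nu j}<N/\Lambda$, and so $j+\log(1/\zeta)\le\Lambda$. Thus
\begin{align*}
\frac1N\sum_{k=1}^N\cS(\theta_k)^2
&\le49K^2\Big(4^{-j_*}+\frac1N\sum_{1\le j<j_*}4^{-j}N_j\Big)\\
&\le C\Big[\Big(\frac\Lambda N\Big)^{2/\nu}+\frac\Lambda N\Big(\frac N\Lambda\Big)^{(\nu-2)/\nu}\Big]
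=2C\Big(\frac\Lambda N\Big)^{2/\nu}.
\end{align*}

\emph{The expectation.} On every sample path, good or not, $\|\theta_k-\theta_1\|\le kr_1$. Hence $\cS(\theta_k)\le K+kK/2\le2KN$ for $k\le N$. With $\zeta=N^{-3}$, the event that some cycle is bad contributes at most $4K^2/N$ to the expected average.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:delta}}]
We use the parameters \eqref{eq:params} and put $F_0=f$. The first two steps hold at any moment up to which all completed cycles have been good.

\emph{Descent.} We claim that every call at depth $j$ satisfies
\begin{equation}\label{eq:inv}
F_j(\theta)\le F_j(a_j)-D=F_{j-1}(a_j)-D
\end{equation}
whenever its loop condition is tested, and that any point which it returns satisfies
\begin{equation}\label{eq:ret}
F_{j-1}(\theta)\le F_{j-1}(a_j)-\Delta_j .
\end{equation}
We argue by induction along the execution. Inequality \eqref{eq:inv} holds initially. It is preserved by an accepted cycle because of \eqref{eq:good}, and by a completed recursive call because of \eqref{eq:ret} at depth $j+1$. When the loop ends, either $D\ge\Delta_j$ or $F_j(\theta)-F_{j-1}(\theta)>\Delta_j$. Both $D$ and $F_j-F_{j-1}$ are nonnegative, so \eqref{eq:inv} gives \eqref{eq:ret} in either case.

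Since $\Delta_1=K\bar r>\Delta$, inequality \eqref{eq:ret} shows that the outermost call cannot return.

\emph{Lemma \ref{lem:cycle} applies to the next cycle.} Let that cycle start at $\theta$, at depth $j$, and let $a_1,\dots,a_j$ be the centers of the active calls. By \eqref{eq:inv},
\[
f(\theta)\le F_j(\theta)\le F_{j-1}(a_j)\le F_{j-2}(a_{j-1})\le\dots\le f(\theta_1),
\]
so $\theta\in\Omega$. The loop conditions give $\|a_{i+1}-a_i\|\le\rho_i$ for $i<j$, and $\|\theta-a_j\|\le\rho_j$. Moreover, $\rho_{i+1}\le\rho_i/3$, and $r_j\le\rho_i/8$ for $i\le j$. Thus every $z\in B(\theta,r_j)$ has $\|z-a_i\|\le2\rho_i$ for all $i\le j$, and
\begin{equation}\label{eq:pen}
\|\nabla(F_j-f)(z)\|\le\sum_{i=1}^j\frac{4\Delta_i}{\rho_i}=\frac{j\epsilon}{2J}\le\frac\epsilon2 .
\end{equation}
Since $r_j\le\bar r$ and $\epsilon\le K$, the estimate $\widehat{\nabla F_j}$ is unbiased with second moment at most $(2K)^2$ almost everywhere in $B(\theta,r_j)$. In particular, $F_j$ is $2K$-Lipschitz there.

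By Lemma \ref{lem:cycle}, the $s$th cycle is the first bad one with probability at most $\zeta/(2s^2)$. These bounds sum to less than $\zeta$. From now on, assume that all cycles are good.

\emph{Rejections in one call.} Consider the cycles run directly by one call at depth $j<J$. Each rejection occurs at a point with $\|\theta-a_j\|\le\rho_j$ and $m_{r_j}(F_j;\theta)<2\gamma$. The function $F_j-f$ is a quadratic polynomial, however many penalties it contains. By Lemma \ref{lem:sard}, the values of $F_j$ at these points therefore lie in $M$ intervals of length
\[
2\gamma\rho_j+2Kr_j=\frac{4\Delta_j}q+2\Delta_{j+1}=6\Delta_{j+1}.
\]
Between two such rejections a recursive call returns, which lowers $F_j$ by at least $\Delta_{j+1}$. Accepted cycles also lower $F_j$. Hence the call has at most $7M$ rejections. A call at depth $J$ has at most one.

\emph{Total work.} Because of the test $D<\Delta_j$, the number of acceptances in one call is at most
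\[
1+\frac{2\sqrt\kappa\,\Delta_j}{r_j\gamma}=1+8\sqrt\kappa\,Jq^2\frac K\epsilon .
\]
Each call makes at most $7M$ recursive calls, so there are at most $(7M)^J$ calls in all. As $q=3^J$, the total number of cycles is at most $C^JK/\epsilon$. Each of them has $\ell\le CJ\log(K/(\epsilon\zeta))$, and hence length
\[
T\le257\kappa\ell\Big(\frac{2K}\gamma\Big)^2\le C^J\Big(\frac K\epsilon\Big)^2\log\frac K{\epsilon\zeta}.
\]
Multiplying these bounds and using $J\le1+\sqrt{\log(\bar r/\delta)}$ gives the stated number of iterations.

\emph{The output.} The run is finite and the outermost call does not return. It therefore ends with a rejection at depth $J$, at a point with $m_{r_J}(F_J;\theta)<2\gamma$. By \eqref{eq:pen} and $r_J\le\delta$,
\[
m_\delta(f;\theta)\le m_{r_J}(f;\theta)\le2\gamma+\epsilon/2\le\epsilon .\qedhere
\]
\end{proof}

\section{Double Damping: Proof of Proposition \ref{prop:fail}}\label{app:fail}

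Algorithm 5 of \cite{grb} starts from $H_g=I$, uses $H_a=(A+\sqrt\lambda I)^{-1}$, and sets $\mu_1=0.2$ and $\mu_2=\sqrt\lambda$. Its pair $(\vs,\vy)$ for $H_g$ consists of moving averages of the changes observed so far in the pre-activation and in its gradient. The pair is processed as follows.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item If $\vs^\top\vy<\mu_1\vy^\top H_g\vy$, then $\tilde\vs$ is the convex combination of $\vs$ and $H_g\vy$ for which $\tilde\vs^\top\vy=\mu_1\vy^\top H_g\vy$. Otherwise $\tilde\vs=\vs$.
\item If $\tilde\vs^\top\vy\ge\mu_2\|\tilde\vs\|^2$, then $\tilde\vy=\vy$. Otherwise $\vy$ is damped as well.
\item The L-BFGS update with $(\tilde\vs,\tilde\vy)$ is made if $\tilde\vs^\top\tilde\vy\ge\mu_1\tilde\vy^\top H_g\tilde\vy$.
\end{enumerate}

\begin{proof}
Take one unit with weight $w$, bias $b$ and activation $\phi(h)=1/(1+e^{-h})$. Use the squared loss and one data point, with input $0$ and label $0$. Then $f(w,b)=\varphi(b):=\frac12\phi(b)^2$, and
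\[
\varphi'=\phi^2(1-\phi)\in(0,4/27],\qquad \varphi''=\phi^2(1-\phi)(2-3\phi).
\]
The function $f$ is nonnegative with a Lipschitz gradient, the activation is bounded, and every mini-batch gradient is exact. So the assumptions of \cite{grb} hold. Note that $\varphi''<0$ on $[1,\infty)$.

Here $A=\operatorname{diag}(0,1)$, the pre-activation is $b$, and $H_g$ is a scalar. The iteration reads
\[
b_{k+1}=b_k-\frac{\alpha_kH_g(k-1)\,\varphi'(b_k)}{1+\sqrt\lambda},\qquad H_g(0)=1 .
\]
Let $b_1=1+\bar\alpha$. We show by induction that $H_g(k)=\mu_1^k$ and $1<b_{k+1}<b_k$. If $H_g(i)=\mu_1^i$ for all $i<k$, then
\[
b_k>b_{k+1}\ge b_1-\frac{4\bar\alpha}{27}\sum_{i\ge0}\mu_1^i>1 .
\]
All changes in $b$ so far are negative and, by concavity, all changes in $\varphi'(b)$ are positive. Hence $s<0<y$. With $H_g=H_g(k-1)$, step (i) gives $\tilde s=\mu_1H_gy$. Since $\mu_1\mu_2H_g\le1$, step (ii) gives $\tilde y=y$. The test in (iii) holds with equality, so the update is made. In one dimension the secant equation determines its result, for any memory size:
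\[
H_g(k)=\tilde s/\tilde y=\mu_1H_g(k-1).
\]
This completes the induction. All $b_k$ lie in $[1,b_1]$, so $\|\nabla f(\theta_k)\|\ge\varphi'(b_1)>0$ for every $k$.
\end{proof}

The example also contradicts the lower eigenvalue bound in Lemma 2 of \cite{grb}. The proof of that lemma needs the inequality in (iii) for the intermediate matrices of the current L-BFGS recursion. The algorithm verifies it only for the matrix that was in use when the pair was formed.

\end{document}
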